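\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Storage by Reordering: One Pass of Online Message Passing
on the Binary Ising Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replicated online message passing runs one learning rule on many random orders
of the same examples. We ask whether any order makes the rule succeed, and how
rare such orders are. Consider a single pass over $N=\alpha K$ random examples
for a perceptron with $K$ binary weights. For $C/\ln K\le\alpha\le\alpha_0$,
where $\alpha_0$ is a small absolute constant, we prove that with high
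probability the fraction of orders that store every example is
$\exp(-Ne^{-\Theta(1/\alpha)})$. At a fixed small load, the choice of order
alone therefore gives perfect storage, while random sampling needs exponentially
many replicas before one succeeds. A successful order can nevertheless be
computed in polynomial time. The proof shows that, at such a load, reordering
can set a number of weights proportional to $K$ to arbitrary signs without
changing any other weight.
\end{abstract}

\maketitle

\section{Introduction}

Statistical physics has supplied both predictions and algorithms for random
constraint satisfaction problems, and the Binary Ising Perceptron (BIP) is a
standard test for each. Its capacity $\alpha_c\approx0.83$ was predicted by
Krauth and M\'ezard~\cite{KM} and has since been established with computer
assistance~\cite{capacity}. Efficient algorithms are known at lower loads, from
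the multiscale majority of Kim and Roche~\cite{KR} to recent methods based on
linear programming and stochastic control~\cite{LSZ,ZL,JL}. These methods have
access to all the examples when they choose a weight; the online algorithm
of~\cite{JL} receives coordinates, rather than examples, one at a time.

Alamino, Neirotti and Saad~\cite{ANS} proposed a different route. Their Online
Message Passing (OnMP) rule, of the same type as the online Bayesian rule
of~\cite{SW}, updates a vector of magnetizations after each example. Its output
depends on the order of presentation, so they ran replicas on different random
orders and combined the results by a vote. Simulations with $K=21$ weights
suggested that enough replicas might reach $\alpha_c$, and they named the
efficient choice of an order as a subject for further work.

A more basic question is left open. \emph{When the number of examples is
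proportional to the number of weights, is there any order on which OnMP stores
them all, and if so, how many random orders must be tried?} Counting does not
settle this. There are far more orders than weight vectors, but exchanging two
neighboring examples barely moves the state, and every constraint must hold
after the magnetizations have been clipped.

The order of examples has been studied from several other directions:
(a) best-order mistake bounds, where the learner is also free to be
chosen~\cite{BKM}; (b) curricula of easy and hard examples in teacher-student
models~\cite{SSS}; (c) permutations that accelerate stochastic gradient descent
over many epochs~\cite{GraB}; and (d) data ordering attacks~\cite{Shumailov},
which are the closest to our work. These attacks show experimentally that
reordering can manipulate a trained network. They exploit the order-dependent
second-order term of the dynamics, a commutator that is also studied
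in~\cite{Sweeney}. We use the same mechanism. To our knowledge, it has not
previously been shown to give exact control of extensively many weights in one
pass, or to give extensive storage.

We answer the question for a single pass of the unmodified rule at loads between
$C/\ln K$ and a small constant. Good orders exist, can be found efficiently, and
form a fraction $\exp(-Ne^{-\Theta(1/\alpha)})$ of all orders. The relearning
cycles used in~\cite{ANS} are not covered, and our results on replicas concern
the best replica rather than the vote.

Section~\ref{sec:model} describes the problem and states the results.
Section~\ref{sec:steer} shows how reordering steers the output, and
section~\ref{sec:perf} bounds the fraction of successful orders.
Section~\ref{sec:concl} gives our conclusions. The technical estimates are
derived in the appendices.

\section{The Binary Ising Perceptron and Online Message Passing}
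\label{sec:model}

The dataset $D$ consists of $N=\alpha K$ independent uniform examples
$(\boldsymbol s_\mu,y_\mu)\in\{\pm1\}^K\times\{\pm1\}$. Put
$a_\mu=y_\mu\boldsymbol s_\mu/\sqrt K$, and let $A$ be the matrix with these
rows. A vector $b\in\{\pm1\}^K$ \emph{stores} $D$ if $a_\mu\cdot b>0$ for all
$\mu$.

OnMP starts from $m=0$. On receiving an example $a$, it computes the field
$u=a\cdot m$ and the variance $s=1-|m|^2/K$, and updates
\begin{equation}\label{eq:onmp}
 m_k\leftarrow m_k+(1-m_k^2)\,a_kG_k,\qquad
 G_k=G\Big(u-a_km_k,\;s-\frac{1-m_k^2}{K}\Big).
\end{equation}
Here $G(u,s)=s^{-1/2}F(u/\sqrt s)$, and $F$ is the standard normal density
divided by its distribution function. This is the rule of~\cite{ANS}. Note that
$G_k$ does not depend on $a_k$. We write $h=\operatorname{atanh}m$ and
\[
 F_0=F(0)=\sqrt{2/\pi},\qquad F_1=F'(0)=-2/\pi .
\]
After each example has been presented once, the output is $\sgn h$. A run that
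leaves $(-1,1)^K$ counts as a failure. Let $p(D)$ be the fraction of the $N!$
orders whose output stores $D$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line, and
\begin{equation}\label{eq:range}
 C_*/\ln K\le\alpha\le\alpha_0 ,
\end{equation}
with $C_*$ sufficiently large and $\alpha_0$ sufficiently small. ``With high
probability'' (w.h.p.) means with probability tending to one as $K\to\infty$,
uniformly in this range. Running times count arithmetic operations and
evaluations of elementary functions and of $G$ at unit cost.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c_1<c_2$ such that, in the range
\eqref{eq:range}, w.h.p.
\[
 \exp\big(-Ne^{-c_1/\alpha}\big)\le p(D)\le\exp\big(-Ne^{-c_2/\alpha}\big).
\]
Moreover, a randomized polynomial-time algorithm w.h.p.\ finds an order on which
one pass of OnMP stores $D$.
\end{theorem}

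Now run $n$ replicas on independent uniform orders. We take $C_*$ large enough
that $Ne^{-c_2/\alpha}\ge\sqrt K$. Then w.h.p.\ some replica stores $D$ if
$\ln n\ge2Ne^{-c_1/\alpha}$, and none does if $\ln n\le\frac12Ne^{-c_2/\alpha}$.
The best of $n$ replicas thus changes from success to failure at
\begin{equation}\label{eq:law}
 \alpha\asymp\frac1{\ln(K/\ln n)},
\end{equation}
whenever this scale lies inside \eqref{eq:range}. With polynomially many
replicas, none succeeds at any given load in that range. All replicas then have
the same 0--1 energy, so the white and Boltzmann-weighted votes of~\cite{ANS}
coincide at every temperature.

The existence of good orders rests on the following statement. Call $f$
\emph{admissible} if $K^{-1/200}\le f\le\alpha^{20}$, and put $g=f\sqrt\alpha$.

\begin{theorem}\label{thm:cube}
Assume \eqref{eq:range} and let $f$ be admissible. There is a family $\cF$ of at
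most $\exp(f^{1/10}N)$ orders, not depending on $D$, for which the following
holds w.h.p. Let $h$ be the final state for the order $1,\dots,N$, and let
$J=\{k:|h_k|\le g\}$. Then $cfK\le|J|\le CfK$, and \emph{every}
$b\in\{\pm1\}^K$ that agrees with $\sgn h$ outside $J$ is the output of an order
in $\cF$. Given $b$, such an order can be found in $O(K^4)$ operations.
\end{theorem}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\|\cdot\|_F$ for the Frobenius norm. A set of at most $\alpha^2K$ coordinates,
or a vector supported on such a set, is called \emph{sparse}. Let $\cR$ be the
event that $\|AA^T-I\|\le C\sqrt\alpha$ and that every nonempty submatrix, with
rows $S$ and columns $Z$, satisfies
\begin{equation}\label{eq:rip}
 \|A_{S,Z}\|^2\le\frac CK\Big(|S|\ln\frac{eN}{|S|}+|Z|\ln\frac{eK}{|Z|}\Big).
\end{equation}
Standard bounds~\cite[Thms.~4.4.5 and 4.6.1]{V} and a union bound give
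$\PP(\cR)\ge1-1/K$. This event does not depend on the order. It implies
$\|A\|\le2$, and $|Ar|\le C\sqrt\alpha\,|r|$ for sparse $r$.

\section{Steering by Reordering}
\label{sec:steer}

At small load a step of OnMP is approximately $h\leftarrow h+(F_0+F_1u)a$. If
$a_\mu$ is delayed past $a_t$, each field changes by about
$\pm F_0\,a_\mu\cdot a_t$, and the state changes by about
\[
 F_0F_1\,(a_\mu\cdot a_t)(a_\mu-a_t).
\]
This term would vanish for the Hebb rule. For OnMP, a delay past $\ell$ examples
gives a displacement of size $\sqrt{\ell/K}$, so the length of the delay serves
as a step size. The next proposition, proved in appendix~\ref{app:delay}, says
that many delays make progress in any sparse direction.

\begin{proposition}\label{prop:delay}
Let $K^{1/4}\le\ell\le N$ and $\theta=\sqrt{\ell/K}$. Fix an order and cut it
into consecutive blocks of $\ell$ positions, the last possibly shorter. Fix a set
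$P$ of at least $N/4$ positions, each $\mu\in P$ having a destination
$e(\mu)\ge\mu+\ell/4$ in its own block. Let $\Delta_\mu$ be the change in the
final $h$ when only the example at $\mu$ is moved, to just after position
$e(\mu)$.

On $\cR$, except with probability $e^{-cN}$, there is $P'\subset P$ such that the
matrix $\Delta$ with columns $\Delta_\mu$, $\mu\in P'$, has the following
properties.
\begin{enumerate}
\item[(i)] $\|\Delta\|\le C\theta$.
\item[(ii)] For every sparse unit vector $r$, at least $cN$ columns satisfy
$r\cdot\Delta_\mu\ge c\theta/\sqrt K$.
\end{enumerate}
\end{proposition}

We also need to count small coordinates. The proof is in
appendix~\ref{app:fields}.

\begin{lemma}\label{lem:density}
Run OnMP on a fixed sequence of between $N/2$ and $N$ of the examples. Fix an
interval $I\subset[-\sqrt\alpha,\sqrt\alpha]$ of length $|I|\ge K^{-1/20}$. With
probability $1-O(K^{-1/4})$, the number of $k$ with $h_k\in I$ at the end of the
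run lies between $cK|I|/\sqrt\alpha$ and $CK|I|/\sqrt\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Lemma~\ref{lem:density} gives the size of $J$. We use stages of shorter and
shorter delays. With $C_0$ a large constant, put
\[
 \theta_j=f^{5/4}4^{-j},\quad g_j=g(1+2^{-j}),\quad
 \epsilon_j=C_0f^{3/2}16^{-j}\sqrt N,\quad n_j=f^{1/5}4^{-j}N .
\]
Let $j_*$ be the first index with $\epsilon_j<g$. Then $16^{j_*}\le\sqrt K$, so
$\ell_j=\lceil\theta_j^2K\rceil$ lies in $[K^{1/4},N]$ for $1\le j\le j_*$.

\emph{The family.} Stage $j$ cuts the order left by the preceding stage into
blocks of length $\ell_j$ and marks at most $n_j$ positions. In each block the
unmarked examples are presented first and the marked ones last, each group
keeping its relative order. The result depends only on the marked sets, so the
family $\cF$ of all such orders satisfies
\[
 \ln|\cF|\le\sum_jn_j\ln(eN/n_j)\le f^{1/10}N .
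\]
Marking one more example delays it within its block. At least $N/4$ unmarked
examples have $\ell_j/4$ or more unmarked examples after them in their block;
these form the set $P$. By a union bound, w.h.p.\ Proposition~\ref{prop:delay}
holds at every stage for every choice of the marked sets.

\emph{The descent.} Fix a target $b$, and now let $h$ denote the final state
under the current order. The residual at stage $j$ is the vector
$r_k=b_k(g_j-b_kh_k)_+$. For $j=0$ and the original order, it has at most $CfK$
nonzero entries, each of size at most $3g$. Hence $|r|\le\epsilon_0$. We show
that stage $j$, which starts with $|r|\le\epsilon_{j-1}$, achieves
$|r|\le\epsilon_j$.

Write $\theta=\theta_j$. Let $w$ be the change in $h$ since the stage began, and
suppose inductively that $|w|\le C\theta\sqrt N$. The set
$Z=\{k:b_kh_k<g_j+g2^{-j-1}\}$ contains the support of $r$. Each of its
coordinates falls short of $g_{j-1}$ by more than $g2^{-j-1}$, so
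\[
 |Z|\le4^{j+1}(\epsilon_{j-1}+|w|)^2/g^2\le Cf^{1/2}4^{-j}K .
\]
In particular, $r$ is sparse. By (i), the sums over $P'$ of
$(w\cdot\Delta_\mu)^2$ and $|(\Delta_\mu)_Z|^2$ are at most $C\theta^2|w|^2$ and
$C\theta^2|Z|$. Together with (ii) and Markov's inequality, this gives a delay
with
\begin{equation}\label{eq:move}
 r\cdot\Delta_\mu\ge\frac{c\theta|r|}{\sqrt K},\quad
 |\Delta_\mu|\le C\theta,\quad
 |w\cdot\Delta_\mu|\le\frac{C\theta|w|}{\sqrt N},\quad
 |(\Delta_\mu)_Z|^2\le\frac{C\theta^2|Z|}{N}.
\end{equation}
Make any such move. The new displacement satisfies
$|w'|^2\le(1+1/N)|w|^2+C\theta^2$, which maintains the bound on $w$ for $N$
moves. Since $C\theta<g2^{-j-1}$, no coordinate outside $Z$ acquires a residual.
Therefore
\[
 |r'|^2\le|r|^2-\frac{2c\theta|r|}{\sqrt K}+\frac{C\theta^2|Z|}{N}.
\]
While $|r|>\epsilon_j$, the ratio of the last term to the middle one is at most
$Cf^{1/4}\alpha^{-3/2}<1/2$. Each move then lowers $|r|$ by at least
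$c\theta/(2\sqrt K)$. The stage ends within
$1+C\epsilon_{j-1}\sqrt K/\theta\le n_j$ moves, as required.

After stage $j_*$ we have $|r|<g<g_{j_*}$, so $b_kh_k>0$ for every $k$. There are
at most $N$ moves in all. Each is found by testing \eqref{eq:move} on at most $N$
trial runs, which cost $O(NK)$ operations each.
\end{proof}

\section{Performance of the Best Order}
\label{sec:perf}

To prove Theorem~\ref{thm:main} we show that, for a typical order, the fraction
of examples with a low stability is $e^{-\Theta(1/\alpha)}$. The upper estimate
lets us repair these examples inside the subcube of Theorem~\ref{thm:cube}. The
lower estimate makes an accidental success very unlikely.

Let $f$ be admissible. Let $\chi$ be the odd function that equals $0$ on
$[0,g/2]$, equals $1$ on $[g,\infty)$, and is linear in between. The
\emph{soft output} for the order $1,\dots,N$ is $x=\chi(h)$. Write $h^S$ and
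$x^S$ for the final state and soft output when the examples in $S$ are omitted.
Write $m_\mu$ for the magnetization just before step $\mu$, and
$u_\mu=a_\mu\cdot m_\mu$. We \emph{stop} a run if $|h|$ ever exceeds $3\sqrt N$.
Appendix~\ref{app:prop} shows that on $\cR$ a given run is stopped with
probability at most $e^{-N}$. The next two lemmas are proved in
appendix~\ref{app:fields}.

\begin{lemma}\label{lem:self}
Let $\max(N-\mu+1,\sqrt K)\le T\le N$. The probability that $|u_\mu|\le1/10$ but
$a_\mu\cdot(x-x^{\{\mu\}})\notin[c/\sqrt\alpha,\,C/\sqrt\alpha]$ is at most
$Cg^{-2}e^{-cK/T}+CK^{-1/4}$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $K^{-1/2}\le\delta\le c$. Let $\cS_\delta$ be the event that $\cR$ holds and
that, for every $S$ with $|S|\le\delta N$, the run without $S$ is not stopped and
\[
 |h-h^S|\le\delta^{1/3}\sqrt N,\qquad |A_Sx^S|\le\delta^{1/3}\sqrt N .
\]
Then $\PP(\cR\setminus\cS_\delta)\le e^{-\delta N}$.
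\end{lemma}

Call two datasets \emph{$\delta$-close} if they differ in at most $\delta N$
positions. If both lie in $\cS_\delta$, they share some $h^S$, and so
\begin{equation}\label{eq:close}
 |h-h'|\le2\delta^{1/3}\sqrt N .
\end{equation}
If no dataset of an event $\mathcal E$ is $\delta$-close to a dataset of
$\mathcal E'$, the bounded differences inequality~\cite{McD} gives
\begin{equation}\label{eq:blow}
 \PP(\mathcal E)\,\PP(\mathcal E')\le e^{-\delta^2N}.
\end{equation}

\subsection{Good orders exist}

As in~\cite{KR}, a small set of free weights will repair a much smaller set of
examples. As in~\cite{LSZ}, we first find a fractional solution and then round
it. We use Spencer's theorem in its linear discrepancy form~\cite{Spencer}, made
algorithmic by Lovett and Meka~\cite{LM}. It provides an absolute constant
$\kappa$ with the following property. If $N\le K$ and all entries of $A$ have
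modulus at most $K^{-1/2}$, any $x'\in[-1,1]^K$ can be rounded, in randomized
polynomial time and keeping its $\pm1$ entries, to $b\in\{\pm1\}^K$ with
$\|A(b-x')\|_\infty<\kappa$.

\emph{Few examples need repair.} The vectors $m_\mu$ and $x^{\{\mu\}}$ are
independent of $a_\mu$, and have norms at most $3\sqrt N$ and $\sqrt K$.
Hoeffding's inequality and Lemma~\ref{lem:self} with $T=N$ give
\[
 \PP(a_\mu\cdot x<\kappa+2)\le Cg^{-2}e^{-c/\alpha}+CK^{-1/4}.
\]
Take $f=e^{-c'/\alpha}$ with $c'$ small. By \eqref{eq:range}, $f$ is admissible
and the right side is at most $f^{32}$.

Let $\delta=f^{60}$. Let $\mathcal E$ be the part of $\cS_\delta$ on which at
most $f^{31}N$ of the stabilities $a_\mu\cdot x$ are below $\kappa+2$. By
Markov's inequality, $\PP(\mathcal E)\ge1/2$. Let $\mathcal E'$ be the part of
$\cS_\delta$ on which more than $f^{30}N$ are below $\kappa+1$. By
\eqref{eq:close}, for two $\delta$-close datasets in $\cS_\delta$, at most
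$\delta N+64\delta^{2/3}N/g^2\le f^{31}N$ stabilities differ by more than one.
Thus \eqref{eq:blow} applies and $\PP(\mathcal E')\to0$.

Consequently, w.h.p.\ the deficit vector $w_\mu=(\kappa+1-a_\mu\cdot x)_+$ has a
support $S_0$ of size at most $f^{30}N$. On $\cS_{f^{30}}$ we then have
$|A_{S_0}x|\le(1+4/g)f^{10}\sqrt N$, whence
\begin{equation}\label{eq:deficit}
 |w|\le6f^9\sqrt K .
\end{equation}

\emph{The free weights can reach these examples.} Let $J'=\{k:|h_k|\le g/2\}$, on
which $x$ vanishes. We claim that w.h.p.
\begin{equation}\label{eq:reach}
 \|(A^Tz)_{J'}\|_1\ge cf\sqrt K\,|z|
 \quad\text{whenever }|\operatorname{supp}z|\le f^9N .
\end{equation}
For $|S|\le f^9N$, put $J^S=\{k:|h^S_k|\le g/4\}$. On $\cS_{f^9}$, at most
$64f^4K$ coordinates of $h$ and $h^S$ differ by more than $g/8$. With
Lemma~\ref{lem:density}, this shows that w.h.p.\ $|J^S|\ge cfK$ and
$|J^S\setminus J'|\le64f^4K$ for all such $S$.

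The set $J^S$ is independent of the rows in $S$. For a fixed unit
$z\in\mathbb R^S$, the entries of $A^Tz$ are independent. By the Paley--Zygmund
inequality, each has modulus at least $1/(2\sqrt K)$ with probability at least
$3/16$. If $|J^S|\ge cfK$, then $\|(A^Tz)_{J^S}\|_1\ge cf\sqrt K$ except with
probability $e^{-cfK}$. This survives a union bound over $S$ and an $f^2$-net of
unit vectors. Passing from the net to all $z$, and from $J^S$ to $J'$, loses at
most $Cf^2\sqrt K$ because $\|A\|\le2$. This proves \eqref{eq:reach}.

\emph{Repair.} Let $z$ be any probability vector on the examples. Let $S$ consist
of $S_0$ and the $\lfloor f^9N/2\rfloor$ largest entries of $z$, so that
$|z_{S^c}|^2\le2/(f^9N)$. Define $v=f^5\sgn(A^Tz_S)$ on $J'$ and $v=0$ elsewhere.
By \eqref{eq:deficit} and \eqref{eq:reach},
\[
 z\cdot A(x+v)-\kappa\ge1+(cf^6-6f^9)\sqrt K\,|z_S|-2\sqrt{2f/\alpha}>0 .
\]
By the minimax theorem, a single $v\in[-1,1]^{J'}$ makes every entry of $A(x+v)$
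at least $\kappa$. Hence the linear program asking for $x'\in[-1,1]^K$, equal to
$\sgn h$ outside $J$, with all $a_\mu\cdot x'\ge\kappa$, is feasible. Rounding a
solution gives a vector $b$ that stores $D$ and agrees with $\sgn h$ outside $J$.
Theorem~\ref{thm:cube} turns $b$ into an order. This proves the algorithmic
statement of Theorem~\ref{thm:main}.

The law of $D$ is invariant under reordering. Therefore, w.h.p., at least half of
all starting orders can be changed into a successful one by an element of $\cF$.
Each successful order arises from at most $|\cF|$ starting orders, so
$p(D)\ge1/(2|\cF|)$. This is the lower bound, with $c_1=c'/20$.

\subsection{Good orders are rare}

Fix $\mu>N/2+1$, and write $\tilde x=x^{\{\mu\}}$. By Lemma~\ref{lem:density},
with probability at least $1/2$ the following all hold:
\begin{itemize}
\item $c\sqrt N\le|m_\mu|\le3\sqrt N$;
\item at least $cK$ coordinates of $m_\mu$ have modulus at most
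$|m_\mu|/(2\sqrt K)$;
\item all but $CfK$ coordinates of $\tilde x$ equal $\pm1$.
\end{itemize}
On the coordinates in the second item, the projection of $\tilde x$ onto $m_\mu$
has modulus at most $1/2$. The component of $\tilde x$ orthogonal to $m_\mu$
therefore has norm at least $c\sqrt K$.

Let $e_1,e_2$ be the unit vectors along $m_\mu$ and along this component. Their
entries are $O(N^{-1/2})$, and they are independent of $a_\mu$. By the
two-dimensional Berry--Esseen theorem~\cite{Bentkus}, the pair
$\sqrt K(a_\mu\cdot e_1,a_\mu\cdot e_2)$ gives each rectangle its standard
Gaussian probability up to $O(N^{-1/2})$. Use a rectangle with first coordinate
in $[-1,1]$ and second coordinate below a large multiple of $-1/\sqrt\alpha$.
With $C$ as in Lemma~\ref{lem:self}, we obtain
\[
 \PP\big(|u_\mu|\le\tfrac1{10},\ a_\mu\cdot\tilde x\le-1-C/\sqrt\alpha\big)
 \ge2\epsilon,\qquad\epsilon=e^{-C'/\alpha}.
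\]
The constant $C'$ does not depend on $f$, and the Berry--Esseen error is
negligible by \eqref{eq:range}.

Now take $f=\epsilon^2$, which is admissible. Take $T=\lceil\beta N\rceil$, with
the constant $\beta<1/4$ so small that the bound in Lemma~\ref{lem:self} is at
most $\epsilon$. Each of the last $T$ examples then has $a_\mu\cdot x\le-1$ with
probability at least $\epsilon$. With probability at least $\epsilon/2$, at least
$\epsilon T/2$ of them do. Let $\delta=f^6$, and let $\mathcal E$ be the
intersection of this event with $\cS_\delta$ and $\{|J|\le CfK\}$. Then
$\PP(\mathcal E)\ge\epsilon/4$.

Let $\mathcal E'$ be the part of $\cS_\delta$ on which the output stores the
dataset. Suppose a dataset in $\mathcal E$, with soft output $x$, were
$\delta$-close to one in $\mathcal E'$, with output $b'$. By \eqref{eq:close},
\[
 |b'-x|^2\le4|J|+16\delta^{2/3}N/g^2\le CfK .
\]
But at least $\epsilon T/2-\delta N$ shared examples have
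$a_\mu\cdot(b'-x)\ge1$. This contradicts $\|A\|\le2$, since $f=\epsilon^2$ is
much smaller than $\epsilon\alpha$. By \eqref{eq:blow}, Lemma~\ref{lem:stable}
and symmetry between the orders,
\[
 \mathbb E\big[p(D)\mathbf 1_\cR\big]
 \le(4/\epsilon)e^{-\delta^2N}+e^{-\delta N}\le e^{-\delta^2N/2}.
\]
Markov's inequality gives $p(D)\le e^{-\delta^2N/4}$ w.h.p. This is the upper
bound with $c_2=25C'$, and it completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:concl}

At small positive load, the order of presentation is enough to make one pass of
OnMP store a random dataset. Random replication makes poor use of this freedom:
by \eqref{eq:law}, the load reached by the best replica depends on $n$ only
through $\ln(K/\ln n)$. A directed search finds in polynomial time what random
sampling needs exponentially many trials to find.

The constant $\alpha_0$ has not been optimized, and we do not claim that it
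competes with the loads reached by unrestricted algorithms~\cite{LSZ,ZL,JL}. The
largest load attainable by the best order remains unknown, as does the sharp
constant in the inner exponent of Theorem~\ref{thm:main}. It would also be
interesting to extend the analysis to relearning cycles, and to the vote of
replicas none of which stores the dataset.

\appendix

\section{Expansion of the Update and Propagation of Perturbations}
\label{app:prop}

All states considered satisfy $|h|\le5\sqrt N$, so $|u|\le5\sqrt N$ and
$s=1-O(\alpha)$. Put $\omega=1+|u|$. The expansion of the Mills ratio shows that
$G$ and its partial derivatives up to order three are $O(\omega)$, and that those
involving a $u$-derivative are $O(1)$. In particular,
$G=F_0+O(|u|+\alpha)$ and $G_u=F_1+O(|u|+\alpha)$.

With $\tau=a_kG_k=O(\sqrt\alpha)$, the update \eqref{eq:onmp} increases $h_k$ by
\begin{equation}\label{eq:Lambda}
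 \frac12\ln\frac{1+(1-m_k)\tau}{1-(1+m_k)\tau}
 =\tau+m_k\tau^2+\tau^3\Lambda(m_k,\tau),
\end{equation}
where $\Lambda$ is smooth on $[-1,1]\times[-\frac14,\frac14]$. Thus
\[
 h\leftarrow h+\gamma a+R,\qquad\gamma=G(u,s),\qquad
 R_k=a_k(G_k-\gamma)+m_kG_k^2/K+\tau^3\Lambda .
\]
Regard $R_k$ as a function of the independent variables $(m_k,u,s)$, and put
$\bar m_k=|m_k|+\omega/\sqrt K$, so that $|\bar m|\le C\sqrt N$. Differentiating
the three terms gives
\begin{equation}\label{eq:R}
 |R_k|+\omega|\partial_uR_k|+\omega|\partial_u^2R_k|+|\partial_sR_k|
 \le C\omega^2\bar m_k/K .
\end{equation}
All partial derivatives of $R_k$ of order at most two are $O(\omega^2/K)$.

A subscript $t$ refers to the state just before step $t$, or to the increment at
that step. A quantity indexed by $t$ is \emph{predictable} if it is determined by
the examples before $t$.

\begin{lemma}\label{lem:fresh}
Let $I$ be a fixed set of at most $T$ times. Let $M_t$ be predictable
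$K\times q$ matrices with $q\le T$ and $\|M_t\|\le\lambda$. Given the examples
before $I$, the matrix with rows $a_t^TM_t$, $t\in I$, has norm at most
$C\lambda\sqrt{T/K}$ with probability at least $1-e^{-T}$.
\end{lemma}

\begin{proof}
For $|v|\le1$ we have $\mathbb E\exp(K(a\cdot v)^2/4)\le\sqrt2$. Iterating this,
for a fixed unit $z$ we get $\sum_t(a_t^TM_tz)^2\le C\lambda^2T/K$ except with
probability $e^{-3T}$. Take a union bound over a $\frac12$-net of size at most
$5^q$.
\end{proof}

Apply this to $m_t$, set to zero after stopping. Except with probability
$e^{-N}$, we get $\sum_tu_t^2\le C\alpha N$, and hence $|\gamma|\le\sqrt N$. On
$\cR$ it follows that $|h_t|\le2|\gamma|+\sum_r|R_r|\le(2+C\alpha)\sqrt N$, so
the run is never stopped.

We next compare a reference run with $q$ \emph{companions} on an interval $I$ of
at most $T$ steps, where $q\le T\le N$. Each companion starts at the reference
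state. At step $t$ it applies OnMP to $a_t$ and may then receive a \emph{kick}, a
vector added to its $h$ and determined by $a_1,\dots,a_t$.

Let the columns of the $K\times q$ matrices $V_t$, $W_t$ and $X_t$ be the
differences $h^i_t-h_t$, the differences $m^i_t-m_t$, and the accumulated kicks.
The index $t$ includes the time just after $I$. Define matrices with rows indexed
by $I$:
\[
 H_{ti}=u^i_t-u_t,\qquad d_{ti}=\gamma^i_t-\gamma_t,\qquad
 \sigma_{ti}=\omega_t(s^i_t-s_t).
\]
A subscript $Z$ on a matrix with $K$ rows selects the rows in $Z$.

\begin{lemma}\label{lem:prop}
Suppose that $\lambda\le2$, or that $q=1$, $T=N$ and $\lambda\le\sqrt N$. There
is an event, determined by the examples up to the end of $I$ and of conditional
probability at least $1-2e^{-T}$ given those before $I$, with the following
property. If it and $\cR$ hold, the reference is not stopped, and all
$\|X_t\|\le\lambda$, then all $\|V_t\|\le2\lambda$.

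When $\lambda\le2$ we also have, with $\vartheta=\sqrt{T/K}$ and for every set
$Z$ of coordinates,
\begin{gather*}
 \sum_{t\in I}u_t^2\le C\alpha T,\qquad\|H\|+\|d\|\le C\lambda\vartheta,\qquad
 \|\sigma\|_F+\|d-\diag(G_u)H\|\le C\lambda\vartheta\sqrt\alpha,\\
 V_t=X_t+\sum_{r<t}a_rd_{r\cdot}+E_t,\qquad
 \|(E_t)_Z\|\le C\vartheta^2\Big(\max_r\|(V_r)_Z\|+\lambda\sqrt\alpha\Big).
\end{gather*}
Here $G_u$ is evaluated along the reference run.
\end{lemma}

\begin{proof}
We use a consequence of Schur's row and column sum test:
\begin{equation}\label{eq:schur}
 |M'_{ij}|\le M_{ij}^2\ \text{ for all }i,j
 \quad\Longrightarrow\quad\|M'\|\le\|M\|^2 .
\end{equation}
Stop the companions when $\|V_t\|>2\lambda$ or the reference is stopped.

First let $\lambda\le2$. Taylor's formula gives
\begin{equation}\label{eq:W}
 (W_t)_{ki}=(1-m_{tk}^2)(V_t)_{ki}+O\big((V_t)_{ki}^2\big).
\end{equation}
By \eqref{eq:schur}, $\|(W_t)_Z\|\le C\|(V_t)_Z\|$ before stopping. The required
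event is that Lemma~\ref{lem:fresh} holds for the stopped $m_t$ and $W_t$. It
gives the bounds on $\sum u_t^2$ and $H$, and $\sum\omega_t^2\le CT$.

The vector $(s^i_t-s_t)_i$ has norm at most
$(2|m_t|\|W_t\|+\sqrt q\|W_t\|^2)/K\le C\lambda\sqrt N/K$, which gives the bound
on $\sigma$. Put $Q_{ti}=H_{ti}^2+|\sigma_{ti}|$. Then
$\|Q\|\le C\lambda\vartheta\sqrt\alpha$ by \eqref{eq:schur}. Since
$d_{ti}=G_uH_{ti}+O(Q_{ti})$, the bounds on $d$ follow.

The matrix $E_t$ accumulates the differences of the remainders. Changing $u$, $s$
and $m_k$ in turn, and writing $W=(W_t)_{ki}$, we find
\begin{align*}
 R^i_{tk}-R_{tk}={}&\partial_uR_{tk}\,H_{ti}
   +O\big(\omega_t\bar m_{tk}Q_{ti}/K\big)\\
 &+\partial_mR_{tk}\,W
   +O\big(\omega_t^2[W^2+|W|(|H_{ti}|+|\sigma_{ti}|)]/K\big).
\end{align*}
The matrices $(\partial_uR_{tk})$ and $(\omega_t\bar m_{tk}/K)$ have Frobenius
norm at most $C\vartheta\sqrt\alpha$. The first line, summed over time, thus has
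norm at most $C\lambda\vartheta^2\sqrt\alpha$. For each $t$, the second line,
restricted to $Z$, has norm at most
$C\omega_t^2(\|(V_t)_Z\|+\lambda\sqrt\alpha)/K$; here we use \eqref{eq:schur} for
$W^2$ and the Frobenius norm for the mixed term. Summing gives the bound on
$E_t$. Up to and including the stopping time we obtain
$\|V_t\|\le\lambda(1+C\sqrt\alpha)<2\lambda$, so the companions are never
stopped.

For $q=1$, $T=N$ and $\lambda\le\sqrt N$, we have $|W_t|\le|V_t|$, and the same
event gives $|H|\le C\lambda\sqrt\alpha$. Use the mean value theorem with
$\omega_t+|H_t|$ in place of $\omega_t$; the squares of these weights sum to
$O(N)$. Since $|s^1_t-s_t|\le C\lambda\sqrt N/K$, the derivative bounds give
$|d|\le C\lambda\sqrt\alpha$ and $|E_t|\le C\lambda\alpha$. Again
$|V_t|<2\lambda$.
\end{proof}

\section{Response to a Single Delay}
\label{app:delay}

We prove Proposition~\ref{prop:delay}, labeling the fixed order $1,\dots,N$. Put
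$\eta=\alpha^{1/5}$. Deterministic estimates are made on $\cR$, with the
reference run not stopped. For matrices, $O(\cdot)$ refers to the operator norm.

\emph{Step 1: inside a block.} Take one companion for each $\mu\in P$ in the
block. After step $\mu$, kick it by $-(\gamma_\mu a_\mu+R_\mu)$, which undoes
that step. After step $e(\mu)$, kick it by the increment
$\gamma'_\mu a_\mu+R'_\mu$ that $a_\mu$ would produce in its current state. Let
$u'_\mu$ and $s'_\mu$ be the field and variance used for this increment. If
$|u_\mu|>\eta$ or $|u'_\mu|>\eta$, replace the corresponding increment by
$F_0a_\mu$. When neither replacement is made, the companion follows the delayed
order exactly.

Let column $\mu$ of $Y_t$ be $a_\mu$ for $\mu<t\le e(\mu)$, and zero otherwise.
The remainders in the kicks have total Frobenius norm $O(\alpha)$, so
$X_t=-F_0Y_t+O(\eta)$. Lemma~\ref{lem:prop}, with $T=\ell$ and $\lambda=2$, gives
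\begin{equation}\label{eq:V}
 V_t=-F_0Y_t+O(\eta).
\end{equation}

The entrywise square of $Y_t$ has Frobenius norm at most $\theta\le\sqrt\alpha$.
By \eqref{eq:schur}, the quadratic term in \eqref{eq:W} is therefore $O(\eta)$.
At most $9\sqrt\alpha K$ coordinates have $m_{tk}^2>\sqrt\alpha$, so
\eqref{eq:rip} gives $\diag(m_t^2)Y_t=O(\eta)$. Hence $W_t=-F_0Y_t+O(\eta)$.

Define $(Y'_t)_{k\mu}=(1-(m^\mu_{tk})^2)(Y_t)_{k\mu}$. This matrix differs from
$\diag(1-m_t^2)Y_t$ by at most $2\|W_t\|_F/\sqrt K\le C\theta$ in Frobenius norm.
So $Y'_t=Y_t+O(\eta)$.

Apply Lemma~\ref{lem:fresh} to $Y_t$, $W_t+F_0Y_t$ and $Y'_t-Y_t$, replacing each
by zero whenever it exceeds its stated bound. Let $\Gamma$ and $\Gamma'$ have
rows $a_t^TY_t$ and $a_t^TY'_t$. Call the block \emph{good} if these three events
and that of Lemma~\ref{lem:prop} hold. Given the earlier blocks, this has
probability at least $1-5e^{-\ell}$. In a good block,
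\begin{equation}\label{eq:Gamma}
 \Gamma=O(\theta),\qquad H=-F_0\Gamma+O(\eta\theta),\qquad
 \Gamma'=\Gamma+O(\eta\theta).
\end{equation}

\emph{Step 2: the field of the delayed example.} Suppose $|u_\mu|\le\eta$. Then
$u'_\mu-u_\mu$ is the sum, over $\mu<t\le e(\mu)$, of the increments of
$a_\mu\cdot m^\mu$. Insert
$G_k=\gamma-G_ua_km_k+O(\omega/K)$ into \eqref{eq:onmp}, and use
$|m^\mu_t-m_t|\le C$. The increment at time $t$ becomes
\[
 \Gamma'_{t\mu}(\gamma_t+d_{t\mu})
 +O\big([\,\omega_t+|a_\mu\cdot(m_t-m_t^3)|\,]/K\big),
\]
where the cube is taken coordinatewise. Put $\xi_\mu=\sum_t\Gamma_{t\mu}$, so
that $|\xi|\le C\theta\sqrt\ell$. We sum over $t$ and estimate each term as a
vector indexed by $\mu$.

In the block, $|\gamma-F_0\mathbf 1|\le C\sqrt{\alpha\ell}$. Thus
\eqref{eq:Gamma} gives
$|\Gamma'^T\gamma-F_0\xi|\le C\eta\theta\sqrt\ell$. The sums
$\sum_t\Gamma'_{t\mu}d_{t\mu}$ and $\sum_t\omega_t/K$ are $O(\theta^2)$ for each
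$\mu$. The last term contributes norm at most
$C\ell\sqrt N/K=C\theta\sqrt{\alpha\ell}$, because $\|A\|\le2$. Altogether,
\[
 \sum_{\mu:\,|u_\mu|\le\eta}(u'_\mu-u_\mu-F_0\xi_\mu)^2\le C\eta^2\theta^2\ell .
\]

Put $\mu$ in $P'$ if its block is good and
\[
 |u_\mu|\le\eta/2,\qquad|\xi_\mu|\le L\theta,\qquad
 |u'_\mu-u_\mu-F_0\xi_\mu|\le\sqrt\eta\,\theta .
\]
This is decided by the end of the block. A good block loses at most
$C\ell(\alpha/\eta^2+L^{-2}+\eta)$ positions. There are at most $2N/\ell$ blocks,
so for any fixed $\beta>0$ the probability of $\beta N/\ell$ or more bad blocks
is at most $2^{2N/\ell}(5e^{-\ell})^{\beta N/\ell}\le e^{-\beta N/2}$. Set
$p_0=36^{-2}$. Choosing $L$ large, and $\beta$ and then $\alpha_0$ small, we
obtain
\begin{equation}\label{eq:lost}
 |P\setminus P'|\le p_0N/32
\end{equation}
except with probability $e^{-cN}$. From now on $L$ is absorbed into $C$.

For $\mu\in P'$ we have $|u'_\mu|\le\eta$, so neither kick was replaced. The two
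states at which $a_\mu$ is presented differ by
$w=\sum_{\mu<t\le e(\mu)}(\gamma^\mu_ta_t+R^\mu_t)$. This vector satisfies
$|w|\le C\sqrt\ell$, and $|w_Z|\le C\sqrt{\alpha\ell}$ for sparse $Z$. In
particular $|s'_\mu-s_\mu|\le C\theta\sqrt\alpha$. The derivative bounds of
appendix~\ref{app:prop} now give
\begin{gather}
 \gamma'_\mu-\gamma_\mu=F_0F_1\xi_\mu+O(\sqrt\eta\,\theta),\label{eq:diag}\\
 |R'_\mu-R_\mu|\le C\theta/\sqrt K,\qquad
 |(R'_\mu-R_\mu)_Z|\le C\theta\sqrt{\alpha/K}\quad(Z\text{ sparse}).\nonumber
\end{gather}

\emph{Step 3: the total response.} At the end of its block, companion $\mu\in P'$
differs from the reference by
\[
 U_\mu=(\gamma'_\mu-\gamma_\mu)a_\mu+\sum_td_{t\mu}a_t+(R'_\mu-R_\mu)+E_\mu .
\]
Collect these columns from all blocks into a matrix $U$. The matrices $d$
assemble into a block diagonal matrix of norm $O(\theta)$. In each block $E$ has
norm $O(\theta^2)$. On sparse rows it has norm $O(\eta\theta^2)$, by
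Lemma~\ref{lem:prop}, \eqref{eq:V} and \eqref{eq:rip}. Joining the blocks
multiplies these two bounds by at most $\sqrt{2N/\ell}=\sqrt{2\alpha}/\theta$.
The last two terms of $U$ therefore have norm $O(\theta\sqrt\alpha)$, and norm
$O(\eta\theta\sqrt\alpha)$ on sparse rows. In particular $\|U\|\le C\theta$.

Apply Lemma~\ref{lem:prop} again, to the whole run, with $T=N$ and
$\lambda=C\theta$. This time companion $\mu$ follows the reference until the end
of its block, and is then kicked by $U_\mu$ if $\mu\in P'$. Its final difference
is $\Delta_\mu$. We obtain $\|\Delta\|\le C\theta$, which is (i), and
\[
 \Delta=U+A^T\hat d+O(\alpha\theta),\qquad\|\hat d\|\le C\theta\sqrt\alpha .
\]

Let $r$ be a sparse unit vector and $\rho=Ar$, so that $|\rho|\le C\sqrt\alpha$.
Then $|r^T(\Delta-U)|\le C\alpha\theta$. The set $S=\{t:|u_t|>\eta\}$ has size at
most $C\alpha^{3/5}N$, so \eqref{eq:rip} gives $|\rho_S|\le C\eta\sqrt\alpha$.
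Consequently $|\diag(G_u-F_1)\rho|\le C\eta\sqrt\alpha$. Combining this with
Lemma~\ref{lem:prop} and \eqref{eq:Gamma}, the vector $\rho^Td$ equals
$-F_0F_1\rho^T\Gamma$ up to norm $C\eta\theta\sqrt\alpha$. Adding the
contribution of \eqref{eq:diag} yields
\begin{equation}\label{eq:bracket}
 \sum_{\mu\in P'}\big(r\cdot\Delta_\mu-F_0F_1\Xi_\mu(r)\big)^2
 \le C\eta\alpha\theta^2,\qquad
 \Xi_\mu(r)=\sum_{\mu<t\le e(\mu)}(a_\mu\cdot a_t)\,r\cdot(a_\mu-a_t).
\end{equation}

\emph{Step 4: many responses have the right sign.} Fix $r$, and reveal the
examples from last to first. Given the later examples, $\Xi_\mu(r)$ equals
$(r\cdot a_\mu)(z\cdot a_\mu)$ plus a linear function of $a_\mu$, where
$z=\sum_{\mu<t\le e(\mu)}a_t$. On $\cR$,
\begin{equation}\label{eq:z}
 |z|^2\ge\ell/8,\qquad|r\cdot z|+\|z\|_\infty\le C\sqrt\alpha\,|z| .
\end{equation}
These conditions involve only the later examples. When they hold, $\Xi_\mu(r)$
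has conditional variance at least
\[
 K^{-2}\Big(|z|^2+(r\cdot z)^2-2\sum_kr_k^2z_k^2\Big)
 \ge\frac{|z|^2}{2K^2}\ge\frac{\theta^2}{16K}.
\]
Its conditional mean $r\cdot z/K$ is only $O(\sqrt\alpha)$ standard deviations.

A centered quadratic polynomial $Y$ in independent signs with unit variance has
$\mathbb EY^4\le81$, by Bonami's inequality~\cite{OD}. H\"older's inequality then
gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge1/18$, and so
$\PP(Y\ge1/36)\ge p_0$. Under \eqref{eq:z}, we conclude that
$F_0F_1\Xi_\mu(r)\ge c\theta/\sqrt K$ with conditional probability at least
$p_0$. Count a position as a success if this inequality holds or \eqref{eq:z}
fails. By Azuma's inequality there are at least $p_0N/8$ successes in $P$, except
with probability $e^{-cN}$.

The sparse unit vectors have an $\alpha$-net of size
$\exp(CN\alpha\ln(1/\alpha))$, so this holds simultaneously on the net. For a
general sparse unit $r$, take the nearest net point $r'$. By (i),
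$|(r-r')^T\Delta|\le C\alpha\theta$, so \eqref{eq:bracket} remains true with
$\Xi_\mu(r')$ in place of $\Xi_\mu(r)$. It shows that at most $C\eta N$ positions
have an error exceeding $c\theta/(2\sqrt K)$. Removing these positions and those
in \eqref{eq:lost} leaves at least $p_0N/16$ successes. This proves (ii).

\section{Distribution of the Fields and Stabilities}
\label{app:fields}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
The function $\phi(h)=e^{i\zeta h}/\cosh h$ satisfies
$\phi''+2\tanh(h)\phi'=-(1+\zeta^2)\phi$. By \eqref{eq:Lambda}, one step changes
$\phi(h_k)$ by
\[
 \phi'(h_k)a_kG_k-\frac{(1+\zeta^2)\gamma^2}{2K}\,\phi(h_k)
 +O\big((1+|\zeta|)^3\omega^3K^{-3/2}\big).
\]
Put $\Phi_t=K^{-1}\sum_k\phi(h_{tk})$. Let $v_t$ be the conditional mean of
$\gamma_t^2$ given the past; it lies in $[\frac12,1]$ before stopping. Since
$G_k$ does not depend on $a_k$,
\[
 \Phi_{t+1}=\Big(1-\frac{(1+\zeta^2)v_t}{2K}\Big)\Phi_t+M_t
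 +O\big((1+|\zeta|)^3\omega_t^3K^{-3/2}\big),
\]
where $M_t$ is a martingale difference. The identity
$\sum_k\phi'(h_k)a_kG_k=\gamma\,a\cdot\phi'(h)+O(1+|\zeta|)$ and the bounded
moments of $\omega_t$ show that $M_t$ has $L^2$ norm $O((1+\zeta^2)/K)$.

For $|\zeta|\le K^{1/8}$ the multiplier is predictable and lies in $[0,1]$.
Solving the stopped recursion, with $v=K^{-1}\sum_tv_t$, gives
\[
 \mathbb E\big|\Phi_{\rm final}-e^{-(1+\zeta^2)v/2}\big|
 \le C(1+|\zeta|)^4K^{-1/2}.
\]
For larger $\zeta$ this bound is trivial. If the run is not stopped, then
$\alpha/4\le v\le\alpha$.

We have thus compared the Fourier transforms of
$K^{-1}\sum_k\delta_{h_k}/\cosh h_k$ and of $e^{-v/2}\mathcal N(0,v)$. Bound the
indicator of $I$ above and below by smooth bumps of width comparable to $|I|$. By
Fourier inversion, the integrals of each bump against the two measures differ in
expectation by at most $CK^{-1/2}|I|^{-4}\le CK^{-3/10}$. The Gaussian integrals
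are of order $|I|/\sqrt\alpha\ge K^{-1/20}$. Markov's inequality completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Assume $|u_\mu|\le1/10$. The run without $\mu$ is a companion on $[\mu,N]$ with
one kick, of norm at most $1$, so Lemma~\ref{lem:prop} applies. Let $v$ be the
reference state minus the companion state. Then $|v|\le2$ throughout, and just
after step $\mu$ we have $Ka_{\mu k}v_k\in[0.7,0.9]$ for every $k$.

Let $B_{tk}$ be the difference of the two values of $G_k$ at step $t>\mu$. It
satisfies $|B_{tk}|\le C(|H_t|+|\sigma_t|+K^{-1/2})$, so
$\sum_tB_{tk}^2\le CT/K$. By \eqref{eq:Lambda}, the increment of $v_k$ is
\[
 a_{tk}B_{tk}+O\big((\omega_t^2|v_k|+\omega_t|B_{tk}|)/K\big).
\]
The error terms sum to at most $C\alpha(\max_t|v_k|+K^{-1/2})$.

Call $k$ exceptional if a partial sum of the terms $a_{tk}B_{tk}$ exceeds
$0.1/\sqrt K$ in modulus. Since $B_{tk}$ does not depend on $a_{tk}$, the process
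$\exp(\zeta\sum a_{tk}B_{tk}-\zeta^2\sum B_{tk}^2/(2K))$ is a supermartingale for
every real $\zeta$. Hence the probability that $k$ is exceptional and
$\sum_tB_{tk}^2\le CT/K$ is at most $2e^{-cK/T}$. Except with probability
$Cg^{-2}e^{-cK/T}$, there are at most $g^2K/16$ exceptional coordinates. By
Cauchy--Schwarz, they contribute at most $1$ in modulus to
$a_\mu\cdot(x-x^{\{\mu\}})$.

Every other coordinate ends with $Ka_{\mu k}v_k\in[\frac12,2]$. Its contribution
$a_{\mu k}[\chi(h_k)-\chi(h_k-v_k)]$ therefore lies in $[0,4/(gK)]$. It vanishes
unless $|h_k|\le2g$, and it is at least $1/(gK)$ if $h_k\in[0.6g,0.9g]$. By
Lemma~\ref{lem:density}, each of these two ranges contains a number of
coordinates of order $gK/\sqrt\alpha$. The total is thus of order
$1/\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $S$ and put $T=\lceil\delta^{3/4}N\rceil$. The run without $S$ is a companion
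whose kicks undo its own steps at the times in $S$. By Lemma~\ref{lem:fresh}, the
squares of its fields at these times sum to at most $C\alpha T$, except with
probability $e^{-T}$. Its accumulated kicks then have norm at most $C\sqrt T$, by
$\|A\|\le2$ and \eqref{eq:R}. The case $q=1$ of Lemma~\ref{lem:prop}, applied to
the whole run, gives $|h-h^S|\le C\sqrt T$.

The vector $x^S$ is independent of the rows in $S$ and has norm at most
$\sqrt K$. Conditioning on the other rows, Lemma~\ref{lem:fresh} gives
$|A_Sx^S|\le C\sqrt T$. For small $\delta$ we have
$C\sqrt T\le\delta^{1/3}\sqrt N$. On $\cR$, the total failure probability for
this $S$, including stopping, is at most $Ce^{-T}$. There are at most
$\exp(\delta N\ln(e/\delta))$ choices of $S$, and a union bound finishes the
proof.
\end{proof}

\end{document}
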